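# Exceptional Families for Variational Inequality Problems over Unbounded Nonconvex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous variational inequality over a closed convex subset of $\mathbb R^n$ has a solution or an exceptional family. We extend this alternative to nonconvex sets. The problem is taken in normal cone form, with the cone generated by a penalty function; for $C^1$ constraints with a local error bound, its solutions are the Karush–Kuhn–Tucker points. Convexity is replaced by a topological assumption: the feasible set has a component with nonzero Euler characteristic, or its rational homology is infinite dimensional. For polynomial constraints, the alternative then holds for every center of the family, without any constraint qualification. For analytic constraints, and for $C^{1,1}$ constraints with a local error bound, it holds for almost every center. It can fail for a particular center on a smooth hypersurface diffeomorphic to $\mathbb R^3$. For polynomial constraints satisfying the Mangasarian–Fromovitz condition, the topological assumption is also necessary.

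**Key Words.** Variational inequalities, nonconvex constraints, exceptional families, Euler characteristic, existence theorems.

## 1. Introduction

On an unbounded feasible set, a variational inequality with continuous data may be unsolvable. Exceptional families describe what must then happen at infinity. They were introduced for complementarity problems by Smith (Ref. 1) and by Isac, Bulavski, and Kalashnikov (Ref. 2). Zhao, Han, and Qi (Ref. 3, Theorem 2.1) treated sets defined by differentiable convex inequalities and affine equations under the Slater condition. They proved that every continuous problem on such a set has a solution or an exceptional family.

Their theorem has since been extended to other centers and to projection equations (Refs. 4 and 5), to Hilbert spaces (Ref. 6), to quasimonotone operators in Banach spaces (Ref. 7), and to set-valued mappings (Ref. 8). Connected branches of regularized solutions appear already in Eaves (Ref. 9), and the degree theory is presented in Ref. 10. All these results concern convex feasible sets.

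A separate literature deals with compact nonconvex sets of nonzero Euler characteristic. Ben-El-Mechaiekh and Kryszewski (Ref. 11) obtained zeros of tangent mappings on neighborhood retracts. The work closest to ours is that of Cornet and Czarnecki (Ref. 12) and of Ćwiszewski and Kryszewski (Ref. 13). They solved normal cone inclusions on compact sets whose distance function satisfies a nondegeneracy condition. For compact epi-Lipschitzian sets, a converse is known (Ref. 14); for compact sets with regular constraints, there is an index formula (Ref. 15). On unbounded nonconvex sets, homotopy methods give fixed points under additional conditions on the data (Ref. 16).

In this paper, we prove the alternative on sets that may be unbounded, nonconvex, and singular at the same time. Two difficulties arise. Without a constraint qualification, the gradients of the penalty function may degenerate near the feasible set. Moreover, the intersections of the set with large balls need not reflect its topology: they may all have Euler characteristic zero although the set is contractible. We handle the first difficulty by an energy estimate that needs only local contractibility. We handle the second by studying the critical points of the distance from the center.

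The main result, Theorem 2.2, assumes that the set has a component with nonzero Euler characteristic or infinite-dimensional rational homology. It gives the alternative for every center when the constraints are polynomial. It gives it for almost every center when they are analytic, or $C^{1,1}$ with a local error bound. In the convex case, it recovers the theorem of Ref. 3 and adds nothing essential to what is known. To our knowledge, the nonconvex statements are new.

Section 2 defines exceptional families and proves the alternative. Section 3 studies when no such family exists, which yields an existence theorem, a converse, and examples delimiting the hypotheses. Section 4 concludes.

## 2. Exceptional Families for Nonconvex Variational Inequality Problems

Fix a locally Lipschitz penalty function $P:\mathbb R^n\to[0,\infty)$ whose zero set $X$ is nonempty. Every nonempty closed set arises in this way, with $P=\operatorname{dist}(\cdot,X)^2$. Let $\partial P$ be the Clarke generalized gradient, which is upper semicontinuous with nonempty compact convex values (Ref. 17). For $x\in X$, put

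$$N(x)=\Big\{\lim_{k\to\infty}t_k\xi_k:\ t_k\ge0,\ \xi_k\in\partial P(y_k),\ y_k\to x\Big\}.\tag{1}$$

Given a continuous $F:X\to\mathbb R^n$, the problem VI$(X,F)$ is to find $x\in X$ such that

$$0\in F(x)+N(x).\tag{2}$$

For the distance function, a cone of this kind is used in Ref. 12. Our principal case is

$$X=\{x: g(x)\le0,\ h(x)=0\},\qquad P=\|c\|^2,\qquad c=(g^+,h),\tag{3}$$

where $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^l$ are $C^1$. A solution of (2) is then an approximate Karush–Kuhn–Tucker (KKT) point in the sense of Ref. 18, with multipliers $2t_kc(y_k)$.

Write

$$\Lambda=\{(x,v):x\in X,\ v\in N(x)\}.$$

Each $N(x)$ is a cone containing $0$, and a diagonal argument shows that $\Lambda$ is closed. The first two lemmas relate $N$ to the familiar cones.

**Lemma 2.1.**

(a) If $x$ is a nearest point of $X$ to $x+v$, then $v\in N(x)$. Hence, $N(x)$ contains the limiting normal cone.

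(b) If $P$ is convex, then $N(x)=\{v: v^T(x'-x)\le0,\ \forall x'\in X\}$.

**Proof.** (a) The point $x$ is the unique nearest point to $z=x+v/2$. Let $y_k$ minimize $\|y-z\|^2+kP(y)$. The minimum is at most $\|x-z\|^2$, so $y_k\to x$. Since $2(z-y_k)\in k\,\partial P(y_k)$, we get $v\in N(x)$. The second assertion follows because $\Lambda$ is closed.

(b) For $x'\in X$ and $\xi_k\in\partial P(y_k)$, we have $\xi_k^T(x'-y_k)\le P(x')-P(y_k)\le0$. This gives one inclusion, and (a) gives the other. □

In the case (3), define

$$K(x)=\{\nabla g(x)^T\lambda+\nabla h(x)^Tu:\ \lambda\ge0,\ \lambda_ig_i(x)=0\text{ for all }i\}.$$

We say that the *error bound* holds if each point of $X$ has a neighborhood on which $\operatorname{dist}(y,X)\le\kappa\|c(y)\|$ for some $\kappa>0$. It is implied by the Mangasarian–Fromovitz constraint qualification (MFCQ); see Ref. 19.

**Lemma 2.2.** Assume (3) and the error bound. Then, $N(x)=K(x)$, and this cone is the polar of the tangent cone of $X$ at $x$. For $x$ near a given $x^0\in X$, each $v\in N(x)$ has multipliers with $\|(\lambda,u)\|\le2\kappa\|v\|$.

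**Proof.** Let $y\notin X$ be near $x^0$, let $y'$ be a nearest point of $X$, and put $d=\|y-y'\|$. As $y\to x^0$,

$$\nabla g_i(y)^T(y-y')\ge g_i(y)-o(d),\qquad \nabla h_j(y)^T(y-y')=h_j(y)+o(d).$$

Multiplying by $2g_i^+(y)$ and $2h_j(y)$ and adding, we get

$$\nabla P(y)^T(y-y')\ge2\|c(y)\|^2-\|c(y)\|\,o(d)\ge\|c(y)\|\,d/\kappa .$$

Thus, $\|c\|\le\kappa\|\nabla P\|$ near $x^0$. The multipliers $2t_kc(y_k)$ in (1) are therefore bounded by $2\kappa\|t_k\nabla P(y_k)\|$, and they eventually vanish for the constraints inactive at $x$. Passing to a subsequence gives $N(x)\subset K(x)$ with the stated bound. Finally, $K(x)$ lies in the polar of the tangent cone, which lies in the limiting normal cone and hence in $N(x)$. □

Under the error bound, (2) is thus the KKT system. Equivalently, it says that $F(x)^Te\ge0$ for all tangent directions $e$ at $x$.

**Definition 2.1.** Let $a\in\mathbb R^n$. A point $x\in X$ is *exceptional with center $a$* if

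$$0\in F(x)+\mu(x-a)+N(x),\qquad\text{for some }\mu>0.\tag{4}$$

An *exceptional family with center $a$* is a sequence of such points whose norms tend to infinity.

**Remark 2.1.** Under the assumptions of Ref. 3, the function $P$ in (3) is convex. By Lemma 2.1 and the Slater condition, (2) is the classical variational inequality and $N=K$. Hence, (4) with $a=0$ is the condition in Definition 2.1 of Ref. 3, up to a scaling of the multipliers.

We use singular homology with rational coefficients and write $\chi$ for the Euler characteristic.

**Definition 2.2.** The set $X$ is *Euler-null* if $H_*(X)$ is finite dimensional and every connected component of $X$ has Euler characteristic zero.

A contractible set, in particular a convex one, is not Euler-null.

A closed locally contractible subset of $\mathbb R^n$ is a retract of an open neighborhood (Ref. 20, Chapter IV, Section 8). Its relatively open subsets are therefore absolute neighborhood retracts, to which the following form of the Lefschetz theorem applies.

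**Lemma 2.3.** See Ref. 21. Let $V$ be an absolute neighborhood retract, and let $f:V\to V$ be continuous with image in a compact subset of $V$. Put

$$E_q=H_q(V)\Big/\bigcup_k\ker f_*^k .$$

Then, $\bigoplus_qE_q$ is finite dimensional. If $\sum_q(-1)^q\operatorname{tr}(f_*|E_q)\ne0$, then $f$ has a fixed point.

The next lemma is the basic step. Composing a small displacement with a retraction is a familiar device in the compact theory (Ref. 11), and Step 3 is the usual reduction for a map with a compact attractor (Ref. 21). Estimate (6) is what allows us to dispense with any nondegeneracy of $P$ or Lipschitz property of the retraction.

**Lemma 2.4.** Let $X$ be locally contractible. Let $G:X\to\mathbb R^n$ be continuous, with $G(x)=x-a$ outside a bounded set. If VI$(X,G)$ has no solution, then $X$ is Euler-null.

**Proof.** After a translation, $a=0$ and $G(x)=x$ for $x\in X$ with $\|x\|\ge R$. Extend $G$ continuously to $\mathbb R^n$. Let $r$ be a retraction onto $X$ of an open neighborhood of $X$.

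*Step 1. A descent field.* Each $x\in X$ has a neighborhood on which $\|G(y)+t\xi\|$ is bounded away from zero, uniformly in $t\ge0$ and $\xi\in\partial P(y)$. Otherwise, (1) would give $-G(x)\in N(x)$. By a partition of unity, there are an open set $U\supset X$ in the domain of $r$ and a continuous $\delta:U\to(0,\infty)$ such that

$$\|G(y)+t\xi\|>\delta(y),\qquad y\in U,\ t\ge0,\ \xi\in\partial P(y).$$

The set $G(y)+t\,\partial P(y)$ is compact and convex. So, some unit vector has inner product less than $-\delta(y)$ with all its elements. By upper semicontinuity, the same vector works for nearby pairs $(y,t)$. Another partition of unity gives a smooth $w:U\times(0,\infty)\to\mathbb R^n$ such that

$$\|w\|\le1,\qquad w(y,t)^T(G(y)+t\xi)<-\delta(y),\qquad\forall\xi\in\partial P(y).\tag{5}$$

*Step 2. A map without fixed points.* Choose a continuous $\tau:X\to(0,1]$ with $\tau\le\delta/16$ and the following property. The closed ball of center $x$ and radius $\tau(x)$ lies in $U$, and its points $y$ satisfy

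$$\delta(y)\ge\delta(x)/2,\qquad\|G(y)-G(x)\|\le\delta(x)/8.$$

Such a function exists because, near each point, all sufficiently small constants meet these requirements.

Let $y(s)=y(s;x,t)$ solve $\dot y=w(y,t)$, $y(0)=x$. For $0\le s\le\tau(x)$, it exists and stays in this ball. For almost every $s$, (5) gives

$$t\frac{d}{ds}P(y(s))\le t\max_{\xi\in\partial P(y(s))}\xi^T\dot y(s)\le-\tfrac38\delta(x)-G(x)^T\dot y(s).$$

Since $P(x)=0$, integration yields

$$tP(y(s))+G(x)^T(y(s)-x)\le-\tfrac38\delta(x)s.\tag{6}$$

In particular, $P(y(s))\le\|G(x)\|/t$.

When $x$ ranges over a compact subset of $X$, the points $y(s)$ stay in a compact subset of $U$. On that subset, $\|r(y)-y\|\to0$ uniformly as $P(y)\to0$. Hence, we can choose a continuous $t:X\to(0,\infty)$ so large that $z(x)=y(\tau(x);x,t(x))$ satisfies

$$\|r(z(x))-z(x)\|\le\frac{\delta(x)\tau(x)}{8\|G(x)\|}\le\tau(x).$$

The last inequality holds because $\|G(x)\|>\delta(x)$.

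Define $f=r\circ z:X\to X$. The maps $x\mapsto r(y(\sigma\tau(x);x,t(x)))$, $0\le\sigma\le1$, form a homotopy from the identity to $f$. By (6),

$$G(x)^T(f(x)-x)\le-\tfrac14\delta(x)\tau(x),\qquad\|f(x)-x\|\le2\tau(x).\tag{7}$$

Thus, $f$ has no fixed point. For $\|x\|\ge R$, (7) also gives

$$\|f(x)\|^2\le\|x\|^2-\tfrac12\delta(x)\tau(x)+4\tau(x)^2<\|x\|^2.\tag{8}$$

*Step 3. Homology.* Let $C$ be $X$ or one of its components. Then, $C$ is open and closed in $X$, and the homotopy preserves it. Put

$$V=\{x\in C:\|x\|<R+3\}.$$

By (7) and (8), $f$ maps the compact set $\{x\in C:\|x\|\le R+3\}$ into $V$. On each compact set $\{x\in C:R+3\le\|x\|\le\rho\}$, the decrease $\|x\|-\|f(x)\|$ is bounded away from zero. Hence, every compact subset of $C$ is carried into $V$ by an iterate of $f$.

Let $i:V\to C$ be the inclusion; then $i_*f_*=i_*$. Any cycle $\gamma$ in $C$ is homologous to $f^k\gamma$, which lies in $V$ for large $k$. So, $i_*$ is onto. If a cycle $\gamma$ in $V$ bounds in $C$, then $f^k\gamma$ bounds in $V$ for large $k$. It follows that $\ker i_*=\bigcup_k\ker f_*^k$.

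Therefore, $E_q\cong H_q(C)$, and $f$ induces the identity on this space. By Lemma 2.3, $H_*(C)$ is finite dimensional and $\chi(C)=0$. □

The critical set of the distance from $a$ is

$$\operatorname{Crit}(a)=\{x\in X:a-x\in N(x)\}.$$

It is closed and does not depend on $F$. Consider also the closed set

$$S=\{(x,s)\in X\times[0,1]:\ 0\in(1-s)F(x)+s(x-a)+N(x)\}.$$

Its points with $s=0$ are the solutions, those with $s=1$ are the critical points, and those with $0<s<1$ are exceptional.

**Theorem 2.1.** Let $X$ be locally contractible and not Euler-null, let $F$ be continuous, and let $\operatorname{Crit}(a)$ be bounded. Then, some component of $S$ meets $\{s=1\}$ and either meets $\{s=0\}$ or is unbounded. In particular, if VI$(X,F)$ has no solution, this component contains an exceptional point on the sphere $\|x-a\|=\alpha$ for every sufficiently large $\alpha$.

**Proof.** We add one variable, as in the derivation of Browder's theorem from Brouwer's in Ref. 22.

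Suppose that every component meeting the compact set $S_1=\operatorname{Crit}(a)\times\{1\}$ is compact and misses $\{s=0\}$. In a locally compact Hausdorff space, a compact component has a base of compact open neighborhoods. Hence, there is a compact set $Q$, open in $S$, which contains $S_1$ and misses $\{s=0\}$.

Choose a continuous $\psi:\mathbb R^{n+1}\to[0,1]$ that equals $0$ on $Q$ and equals $1$ both on $S\setminus Q$ and outside a bounded set. On $X\times\mathbb R$, use the penalty $(x,s)\mapsto P(x)$, whose cone is $N(x)\times\{0\}$. Define

$$G(x,s)=\big((1-\psi)F(x)+\psi\,(x-a),\ s-\psi\big),\qquad\psi=\psi(x,s).$$

Outside a bounded set, $G(x,s)=(x,s)-(a,1)$. The set $X\times\mathbb R$ is locally contractible and not Euler-null. By Lemma 2.4, VI$(X\times\mathbb R,G)$ has a solution $(x,s)$.

This solution satisfies $s=\psi(x,s)$, and so it belongs to $S$. If it lies in $Q$, then $s=0$, which is impossible. If it lies outside $Q$, then $s=1$, so it lies in $S_1\subset Q$. This contradiction proves the first assertion.

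If there is no solution, the component is unbounded. By connectedness, $\|x-a\|$ takes all large values on it. For these values, $0<s<1$, and (4) holds with $\mu=s/(1-s)$. □

It remains to remove the assumption on $\operatorname{Crit}(a)$. Below, *definable* means definable in an o-minimal structure on the real field; see Ref. 23 for the standard properties. We call $P$ *locally definable* if its restriction to every closed ball is definable. In (3), polynomial constraints give a definable $P$, and real analytic constraints give a locally definable $P$. The squared distance to a closed semialgebraic set is also definable.

**Lemma 2.5.** Let $P$ be definable. For each $\varepsilon>0$, there is $R$ such that

$$|v^Tx|\le\varepsilon\|v\|\|x\|,\qquad\text{for }(x,v)\in\Lambda,\ \|x\|\ge R.$$

Consequently, $\operatorname{Crit}(a)$ is bounded for every $a$.

**Proof.** We use the existence of Thom stratifications (Ref. 24). There is a finite partition of $\mathbb R^n$ into definable $C^1$ manifolds, with $X$ a union of them, such that $P$ is $C^1$ of constant rank on each and the following holds. For $y$ in a stratum $\Gamma$, let $T(y)=\ker d(P|_\Gamma)(y)$. If points $y_k$ of one stratum converge to $y$ and $T(y_k)\to T$, then $T\supset T(y)$.

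The set $\partial P(y)$ is the convex hull of the limits of gradients taken on the open strata (Ref. 17, Theorem 2.5.1). The Thom property therefore gives $\partial P(y)\perp T(y)$ for every $y$. Applying it again in (1) gives $N(x)\perp T(x)$. For $x\in X$, the space $T(x)$ is the whole tangent space of the stratum, because $P$ vanishes on it.

Suppose that the assertion fails for some $\varepsilon$. The set $\Lambda$ is definable. By definable choice, there are definable functions $\theta(\rho)$ and $v(\rho)$, defined for large $\rho$, such that

$$\|\theta\|=\|v\|=1,\qquad(\rho\theta,v)\in\Lambda,\qquad|v^T\theta|>\varepsilon.$$

For large $\rho$, the curve $\rho\theta(\rho)$ is $C^1$ and lies in one stratum. Hence, $v^T(\theta+\rho\theta')=0$, and so $\|\theta'\|\ge\varepsilon/\rho$. But the coordinates of $\theta$ are bounded and eventually monotone, so $\|\theta'\|$ is integrable at infinity. This is a contradiction.

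The last assertion follows by taking $v=a-x$ and $\varepsilon=1/2$. □

For smooth or analytic constraints, critical points may occur arbitrarily far out. For almost every center, they themselves produce exceptional points. The proof adapts the classical use of the Sard theorem for distance functions. Its second case uses the local projection argument for sets of positive reach (Ref. 25).

**Lemma 2.6.** Assume one of the following conditions:

(C1) $P$ is locally definable;

(C2) $X$ and $P$ are given by (3), $\nabla g$ and $\nabla h$ are locally Lipschitz, and the error bound holds.

Then, $X$ is locally contractible. Moreover, there is a Lebesgue null set $Z\subset\mathbb R^n$, depending only on $P$, with the following property. For $a\notin Z$ and every continuous $F$, each point of $\operatorname{Crit}(a)$ is a limit of exceptional points with center $a$.

**Proof.** Put $\pi(x,v)=x+v$. Call $(x,v)\in\Lambda$ *regular* if there is a continuous map $\sigma=(\sigma_1,\sigma_2)$ from a neighborhood of $0\in\mathbb R^n$ into $\Lambda$ such that $\sigma(0)=(x,v)$ and $\pi\circ\sigma$ has an invertible derivative at $0$. Let $Z$ be the image under $\pi$ of the nonregular pairs. We first show that $Z$ is null.

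(C1) Local contractibility follows from the triangulation theorem. For each integer $j$, the set $\Lambda\cap\{\|x\|<j\}$ is definable. It is therefore a finite union of $C^{n+1}$ manifolds of dimension at most $2n$. By the Sard theorem, almost every $a$ is a regular value of $\pi$ on all these countably many manifolds. For such an $a$, the implicit function theorem gives, through each preimage, a map $\sigma$ with $\pi(\sigma(z))=a+z$.

(C2) Fix $x^0\in X$. The multiplier bound of Lemma 2.2 and the Taylor formula give a constant $L$ such that

$$v^T(x'-x)\le L\|v\|\|x'-x\|^2,$$

for $x,x'\in X$ near $x^0$ and $v\in N(x)$. Adding the same inequality with the roles exchanged, we obtain

$$\|x-x'\|\le2\|(x+v)-(x'+v')\|,\tag{9}$$

for all $(x,v),(x',v')\in\Lambda$ close to $(x^0,0)$.

By (9) and Lemma 2.1(a), the nearest-point map $p$ is single valued and Lipschitz on an open ball $O$ about $x^0$. In particular, $X$ is locally a neighborhood retract, and so it is locally contractible.

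Inequality (9) also shows that $p(x+v/k)=x$, for $x\in X\cap O$, $v\in N(x)$, and large integers $k$. Hence, the Lipschitz maps

$$z\mapsto\big(p(z),\,k(z-p(z))\big)\in\Lambda,\qquad z\in O,\ k=1,2,\dots,$$

cover the part of $\Lambda$ over $X\cap O$. Countably many balls $O$ cover $X$. By the Rademacher theorem and the area formula, a Lipschitz map from $O$ to $\mathbb R^n$ sends the points at which it has no invertible derivative to a null set. Applying this to the compositions with $\pi$ shows that $Z$ is null.

Now, let $a\notin Z$ and $x\in\operatorname{Crit}(a)$. Take $\sigma$ for the regular pair $(x,a-x)$, and let $A$ be the derivative of $\pi\circ\sigma$ at $0$. For all small $\rho>0$,

$$\|z-A^{-1}(\pi(\sigma(z))-a)\|\le\rho/2,\qquad\text{for }\|z\|\le\rho.$$

For small $\varepsilon>0$, the map

$$z\mapsto z-A^{-1}\big(\pi(\sigma(z))-a+\varepsilon F(\sigma_1(z))\big)$$

therefore sends this ball into itself. At a Brouwer fixed point $z$, we have

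$$F(\sigma_1(z))+\varepsilon^{-1}(\sigma_1(z)-a)+\varepsilon^{-1}\sigma_2(z)=0.$$

Thus, $\sigma_1(z)$ is exceptional. It tends to $x$ as $\rho\to0$. □

We can now state the main result.

**Theorem 2.2.** Suppose that $X$ is not Euler-null, that $F:X\to\mathbb R^n$ is continuous, and that VI$(X,F)$ has no solution.

(a) If $P$ is convex or definable, there is an exceptional family for every center $a$. It can be chosen within one component of $S$, with a point on every sufficiently large sphere about $a$.

(b) If (C1) or (C2) holds, there is an exceptional family for every center $a$ outside a null set that depends only on $P$.

(c) If $X$ is locally contractible, then for every $a$ there are centers $a^k\to a$ and points $x^k$, exceptional with center $a^k$, such that $\|x^k\|\to\infty$.

**Proof.** (a) If $P$ is convex, then $X$ is convex and $\operatorname{Crit}(a)$ consists of the projection of $a$. If $P$ is definable, then $\operatorname{Crit}(a)$ is bounded by Lemma 2.5, and $X$ is locally contractible by Lemma 2.6. In both cases, Theorem 2.1 applies.

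(b) Let $a\notin Z$. If $\operatorname{Crit}(a)$ is bounded, apply Theorem 2.1. Otherwise, Lemma 2.6 gives an unbounded set of exceptional points.

(c) If $\operatorname{Crit}(a)$ is bounded, apply Theorem 2.1 and take $a^k=a$. Otherwise, choose $x^k\in\operatorname{Crit}(a)$ with $\|x^k\|\to\infty$, and put

$$\mu_k=k(1+\|F(x^k)\|),\qquad a^k=a+F(x^k)/\mu_k.$$

Then, $F(x^k)+\mu_k(x^k-a^k)=\mu_k(x^k-a)\in-N(x^k)$. □

By Remark 2.1, part (a) contains Theorem 2.1 of Ref. 3. A bounded set carries no exceptional family, so Theorem 2.1 also gives the following statement, which does not need the nondegeneracy condition of Refs. 12 and 13.

**Corollary 2.1.** If $X$ is compact and locally contractible and $\chi(X)\neq0$, then VI$(X,F)$ has a solution for every continuous $F$.

## 3. Conditions for Nonexistence of an Exceptional Family

We begin with a growth condition that excludes exceptional families.

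**Theorem 3.1.** Let $P$ be definable and $F$ continuous. Suppose that, for some $\varepsilon\in(0,1]$,

$$x^TF(x)\ge\varepsilon\|x\|\|F(x)\|,\qquad\text{for all }x\in X\text{ of sufficiently large norm}.\tag{10}$$

Then, there is no exceptional family with center $0$. If some component of $X$ has nonzero Euler characteristic, then VI$(X,F)$ has a solution.

**Proof.** Let $x$ be an exceptional point of large norm, and let $v=-F(x)-\mu x\in N(x)$. By (10),

$$-v^Tx\ge\varepsilon\|x\|\|F(x)\|+\mu\|x\|^2\ge\varepsilon\|x\|\|v\|.$$

The middle expression is positive, so $v\neq0$. This contradicts Lemma 2.5 applied with $\varepsilon/2$. The last assertion follows from Theorem 2.2(a). □

Condition (10) holds for every strongly monotone Lipschitz mapping. Ordinary coercivity suffices on convex sets (Ref. 3, Theorem 3.7), but it does not suffice here.

**Example 3.1.** Let $X=\{x\in\mathbb R^2:x_1^2-x_2=0\}$, with the penalty (3), and let

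$$F(x)=(1,0)^T+\|x\|^2(2x_1,-1)^T.$$

On $X$, we have $x^T(F(x)-F(0))/\|x\|=\|x\|x_1^2\to\infty$ as $\|x\|\to\infty$. However, the inner product of $F(x)$ with the tangent vector $(1,2x_1)^T$ is always $1$. So, there is no solution.

The next result is a converse of Theorem 2.1. It carries the necessity result for compact sets (Ref. 14) over to unbounded sets defined by regular constraints.

**Theorem 3.2.** In (3), let $g$ and $h$ be $C^2$ and satisfy MFCQ at every point of $X$. If $X$ is Euler-null and $\operatorname{Crit}(a)$ is bounded, then there is a continuous $F$ with neither a solution nor an exceptional family with center $a$.

**Proof.** By Lemma 2.2, $N=K$. The set $X$ lies in the $C^2$ manifold $Y$ of points where $h=0$ and $\nabla h$ has full row rank. Choose $R$ with $\|x-a\|<R$ on $\operatorname{Crit}(a)$, and put $g_0(x)=\|x-a\|^2-R^2$.

At each $x\in X$, MFCQ gives a vector $e\in T_xY$ with $\nabla g_i(x)^Te<0$ for all active $i\ge1$. If $g_0(x)\ge0$, then $a-x\notin K(x)$. The Farkas lemma then gives $e'\in T_xY$ with $(x-a)^Te'<0$ and $\nabla g_i(x)^Te'\le0$ for all active $i\geq 1$. In that case, replace $e$ by $e'$ plus a small positive multiple of $e$. A partition of unity now yields a $C^1$ tangent field $w$ on a neighborhood of $X$ in $Y$ such that

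$$\nabla g_i(x)^Tw(x)<0,\qquad\text{whenever }x\in X,\ 0\le i\le m,\ g_i(x)\ge0.\tag{11}$$

Its forward trajectories starting in $X$ remain in $X$ and exist for all time. They enter the compact set $X_R=X\cap\{g_0\le0\}$ in finite time and stay there.

By compactness, there is $\delta>0$ such that $\nabla g_i^Tw\le-\delta$ at the points of $X_R$ where $g_i\ge-\delta$. Put

$$\psi=k^{-1}\log\sum_{i=0}^me^{kg_i}\ \ge\ \max_{0\le i\le m}g_i .$$

The gradient of $\psi$ is a convex combination of the $\nabla g_i$, with weights $e^{k(g_i-\psi)}$. Where $\psi\ge0$, an index with $g_i<-\delta$ has weight at most $e^{-k\delta}$. Hence, for large $k$,

$$\nabla\psi^Tw\le-\delta/2\qquad\text{on }X_R\cap\{\psi\ge0\}.$$

It follows that $D=Y\cap\{\psi\le0\}\subset X_R$ is a compact manifold with boundary, and that $w$ points inward along the boundary. Every trajectory in $X$ reaches $D$, and the entrance time is continuous by transversality. Thus, $X$ deformation retracts onto $D$, and every component of $D$ has Euler characteristic zero.

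We now use the Hopf theorem (Ref. 26, Chapter 5). On a compact connected manifold of Euler characteristic zero, with possibly empty boundary, an inward field along the boundary extends to a continuous tangent field without zeros. Redefine $w$ in this way on $D$. The new field is continuous and nowhere zero on $X$. It still satisfies (11), since all the $g_i$ are negative where $\psi<0$.

Set $F=-w$. For $v\in K(x)$, we have $v^Tw(x)\le0$. Therefore,

$$w(x)^T(F(x)+\mu(x-a)+v)<0,$$

both when $\mu=0$ and when $\mu>0$ and $\|x-a\|\ge R$. This excludes solutions and exceptional families. □

We say that *the alternative holds at $a$* if every continuous $F$ has a solution or an exceptional family with center $a$.

**Corollary 3.1.** In (3), let $g$ and $h$ be $C^2$ and satisfy MFCQ on $X$.

(a) For almost every $a$, the alternative holds at $a$ if, and only if, $X$ is not Euler-null or $\operatorname{Crit}(a)$ is unbounded.

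(b) If $g$ and $h$ are polynomial, then, for every $a$, the alternative holds at $a$ if, and only if, some component of $X$ has nonzero Euler characteristic.

**Proof.** Part (a) follows from Theorem 2.2(b), Lemma 2.6, and Theorem 3.2. For (b), use Theorem 2.2(a), Lemma 2.5, and Theorem 3.2, together with the fact that a semialgebraic set has finite-dimensional homology. □

The null set in Theorem 2.2(b) cannot be omitted. The following construction combines the nested tori of Jones and Yorke (Ref. 27) with the round handles of Asimov (Ref. 28).

**Example 3.2.** There is a smooth $h:\mathbb R^4\to\mathbb R$, with $\nabla h\ne0$ on $X=h^{-1}(0)$, such that $X$ is diffeomorphic to $\mathbb R^3$ and the alternative fails at $a=0$.

Start with a solid torus $T_0$. Attach a 2-handle $H=D^2\times[-1,1]$ along a longitude; the result is a ball. Next, attach a 1-handle $L$, orientably, from $\partial T_0\setminus H$ to the disk $\frac12D^2\times\{1\}$. The result $T'$ is a solid torus. Its subset

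$$T=T_0\cup L\cup(\tfrac12D^2\times[-1,1])$$

is $T_0$ with a ball attached along a disk. So, $T$ is a solid torus that can be shrunk into $T_0$. The closure of $T'\setminus T$ is $S^1\times[\frac12,1]\times[-1,1]$, attached to $T$ along two disjoint annuli; that is, it is a round 1-handle.

Add collars, smooth the corners, and repeat the construction. This gives solid tori $T_1\subset T_2\subset\cdots$. Each $T_{k+1}$ arises from $T_k$ by one round 1-handle, and $T_k$ lies in a ball in the interior of $T_{k+1}$. The union $M$ is an increasing union of open 3-cells. Hence, it is homeomorphic to $\mathbb R^3$ (Ref. 29), and so diffeomorphic to it, since the dimension is three.

The round handle decomposition gives a smooth proper function $\varphi:M\to[1,\infty)$. Its critical set consists of the core circles of $T_1$ and of the round handles. Near the $k$th circle, there are coordinates $(\theta_k,u,v)\in S^1\times\mathbb R^2$ in which $\varphi=\text{const}\pm u^2+v^2$. Take bump functions $\rho_k\ge0$, equal to $1$ on the circles and supported in disjoint such neighborhoods. Put

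$$\omega=d\varphi+\sum_k\rho_k\,d\theta_k.$$

For $\mu\ge0$, the form $\omega+(\mu/2)\,d\varphi$ has no zero. Where $\rho_k>0$, its value on $\partial/\partial\theta_k$ is $\rho_k$; elsewhere, it is a positive multiple of $d\varphi\neq0$.

Identify $M$ with the open hemisphere $\{y\in S^3:y_4>0\}$. Choose a smooth $\beta:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,1/2]$, with $\beta^{-1}(1)=\{1\}$ and $\beta'(1)\ne0$. Define

$$h(x)=1-\beta\big(\|x\|^2/\varphi(x/\|x\|)\big)\quad\text{if }x_4>0,\qquad h(x)=1\quad\text{otherwise}.$$

Since $\varphi\ge1$ is proper, $h=1$ near the hyperplane $x_4=0$, and so $h$ is smooth. Its zero set is

$$X=\{\sqrt{\varphi(y)}\,y:y\in M\}\cong M,$$

and its radial derivative is nonzero there.

Let $F$ be the tangent field on $X$ dual to $\omega$. On $X$, we have $\|x\|^2=\varphi$. The tangential part of $F(x)+\mu x$ is therefore dual to $\omega+(\mu/2)\,d\varphi$, and it never vanishes for $\mu\ge0$. Thus, there is no solution and no exceptional point with center $0$. By Theorem 2.2(b), this same $F$ has an exceptional family for almost every center.

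The last two examples concern the choice of the cone and the assumption of local contractibility.

**Example 3.3.** Let

$$X=\{x\in\mathbb R^3:-x_3\le0,\ x_1^2+x_2^2-x_3^2=0\},\qquad F(x)=(-x_2,x_1,-1)^T,$$

with the penalty (3). For $x\in X\setminus\{0\}$, the vector $e=(-x_2,x_1,0)^T$ is orthogonal to $x$, to $N(x)$, and to $K(x)$, while $e^TF(x)>0$. Hence, no such point is a solution or is exceptional with center $0$. Since $X$ is contractible, Theorem 2.2(a) shows that the origin solves (2).

However, $-F(0)=(0,0,1)^T$ belongs neither to $K(0)$ nor to the limiting normal cone at $0$. Indeed, every $v$ in either cone satisfies $v_3\le0$ or $v_3^2=v_1^2+v_2^2$. So, without a constraint qualification, neither cone can replace $N$ in Theorem 2.2.

**Example 3.4.** Let $X\subset\mathbb R^2$ be the union of the circles about $0$ with radii $1$ and $1+1/k$, $k=1,2,\dots$. Take $P=\operatorname{dist}(\cdot,X)^2$ and $F(x)=(-x_2,x_1)^T$. The set $X$ is compact, and it is not Euler-null because $H_0(X)$ is infinite dimensional. Since $N(x)\subset\mathbb Rx$, there is no solution. Thus, local contractibility cannot be dropped from Theorem 2.1.

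## 4. Conclusions

The alternative between a solution and an exceptional family persists on nonconvex sets that are not Euler-null, with solutions understood in the sense of (2). It holds at every center for polynomial constraints. It holds at almost every center for analytic constraints and for $C^{1,1}$ constraints with a local error bound. For polynomial constraints satisfying MFCQ, the topological condition is necessary and sufficient. For general locally contractible sets, we have obtained a fixed center only when its critical set is bounded; otherwise, the center is allowed to move. We do not know whether almost every fixed center works for $C^1$ constraints satisfying MFCQ.
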